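# A Short Proof That Descendants Can Serve as Instrumental Variables in Linear SEMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Kuroki (2010) gave three theorems that compute a direct causal effect in an acyclic Gaussian linear Structural Equation Model (SEM) from certain total effects, using a descendant of the cause or the effect as an instrument. We prove all three by one short argument, which removes edges while keeping the disturbances fixed and then applies d-separation. It uses neither Wright's rule for covariances nor any earlier theorem on instruments. As in the original derivation, the conditioning set must avoid the heads of the removed edges and their descendants, and a denominator must be nonzero, which holds for almost all parameters. Two of the theorems were printed with a weaker restriction on the conditioning set. We give a counterexample to that wording and determine exactly which of the additional cases are valid.

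## 1 Introduction

A linear SEM writes each observed variable as a linear function of its direct causes plus a disturbance. The identification problem asks when a coefficient, such as the direct effect of $X$ on $Y$, can be recovered from the observed covariances. A classical answer is to find an instrumental variable. Chan and Kuroki (2010) showed that a descendant $W$ of $X$ or $Y$ can be used if it becomes an instrument once certain edges are removed, and if the total effects carried by those edges are identifiable.

Their proof tracks how each relevant covariance changes under the removal, and substitutes the results into the instrumental variable formula. We give a proof in which no covariance has to be tracked. We remove their edges together with $X\to Y$, and solve the remaining equations with the original disturbances. The new $Y$ is $Y-\alpha_{yx}X$, the new $W$ is $W$ minus multiples of $X$ and $Y$, and the conditioning variables are unchanged. Their formula says precisely that the new $W$ and the new $Y$ are conditionally uncorrelated.

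Section 2 fixes notation, and Section 3 states the theorems and reviews related work. Section 4.1 contains the proof. Section 4.2, on which the proof does not depend, treats the discrepancy in the printed hypotheses. Section 5 compares the arguments.

## 2 Preliminaries

A *path diagram* $G$ is a finite graph with directed and bi-directed edges and no directed cycle. Its linear SEM is
$$V=\sum_{U\to V}\alpha_{vu}U+\epsilon_v ,$$
with one equation for each vertex $V$. The disturbances are jointly normal, with mean zero and a positive definite covariance matrix. Two of them are uncorrelated unless a bi-directed edge joins their vertices. The *parameters* are the coefficients and the free entries of this matrix, and "almost all" refers to Lebesgue measure on them.

The *head* of $U\to V$ is $V$. The sets $Anc(V)$ and $Desc(V)$ consist of the proper ancestors and descendants of $V$ in $G$. We write $\sigma_{pq\cdot z}=\mathrm{cov}(P,Q\mid\boldsymbol Z)$.

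The *weight* $\alpha_\pi$ of a directed path $\pi$ is the product of its coefficients, and $\epsilon_\pi$ denotes the disturbance at its first vertex. A single vertex is a path of weight 1. The *total effect* $\tau_{wx}$ is the sum of the weights of the directed paths from $X$ to $W$, and $\tau_{wx\cdot y}$ is the sum over those that avoid $Y$. Repeated substitution in the equations gives
$$V=\sum_{\pi\text{ ending at }V}\alpha_\pi\epsilon_\pi . \tag{1}$$

Let $H$ be obtained from $G$ by removing directed edges. We write $V^H$ for the sum (1) restricted to paths in $H$. The variables $V^H$ solve the linear SEM of $H$, with the same disturbances and the same remaining coefficients.

An interior vertex of a path is a *collider* if both adjacent edges point into it. The path is *open* given $\boldsymbol Z$ if no non-collider is in $\boldsymbol Z$ and every collider is in $\boldsymbol Z$ or has a descendant there. Two vertices are *d-connected* if an open path joins them, and *d-separated* otherwise. Our only tool is the basic property of this notion (Spirtes et al. 1998; Koster 1999), which is also background for Chan and Kuroki. The Appendix includes a proof.

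**Lemma 1** *Let $P,Q$ be distinct vertices outside $\boldsymbol Z$. If they are d-separated given $\boldsymbol Z$, then $\sigma_{pq\cdot z}=0$ for all parameters. Otherwise $\sigma_{pq\cdot z}\ne0$ for almost all parameters.*

A model is *faithful* if such covariances vanish only under d-separation. Thus almost all parameters give a faithful model.

## 3 Previous Results on Descendants as Instruments

Fix an edge $X\to Y$, a third vertex $W$, and a set $\boldsymbol Z$ disjoint from $\{W,X,Y\}\cup Desc(Y)$. Following Brito and Pearl (2002), $W$ is an *instrumental variable* for $X\to Y$ given $\boldsymbol Z$ in a diagram if:

- **(I1)** $W$ and $X$ are d-connected given $\boldsymbol Z$;
- **(I2)** $W$ and $Y$ are d-separated given $\boldsymbol Z$ once $X\to Y$ is removed.

Theorems 1, 2 and 3 of Chan and Kuroki (2010) concern the following three cases. Here $Anc'(W)$ denotes the ancestors of $W$ after the removal in case 2.

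| Case | Position of $W$ | Edges removed | $t_x$ | $t_y$ |
|---|---|---|---|---|
| 1 | $Desc(X)\setminus Desc(Y)$ | from $X$ into $\{W\}\cup Anc(W)$ | $\tau_{wx}$ | $0$ |
| 2 | $Desc(Y)$ | from $Y$ into $\{W\}\cup Anc(W)$ | $0$ | $\tau_{wy}$ |
| 3 | $Desc(Y)$ | as in case 2, then from $X$ into $\{W\}\cup Anc'(W)$ | $\tau_{wx\cdot y}$ | $\tau_{wy}$ |

Each theorem assumes that $W$ is an instrumental variable in the reduced diagram, and concludes that
$$\alpha_{yx}=\frac{\sigma_{wy\cdot z}-t_y\sigma_{yy\cdot z}-t_x\sigma_{xy\cdot z}}{\sigma_{wx\cdot z}-t_y\sigma_{xy\cdot z}-t_x\sigma_{xx\cdot z}}. \tag{2}$$
The derivation in their Section 4.1, on which case 3 also rests, imposes one more restriction:

- **(R)** $\boldsymbol Z$ contains no head of a removed edge and no descendant of such a head.

In case 2 this is automatic. In cases 1 and 3, the printed theorems replace (R) by a list that is presented as equivalent:

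- **(L)** $\boldsymbol Z$ avoids $Desc(W)$ and $Anc(W)\cap Desc(X)$, with $Anc'$ in place of $Anc$ in case 3.

The list is in fact weaker than (R). We work with (R) and return to (L) in Section 4.2.

Several ideas that we use are known. Using a structural residual as an instrument goes back to Hausman and Taylor (1983). Chen, Pearl and Bareinboim (2016) and Chen, Kumor and Bareinboim (2017) form *auxiliary variables* by subtracting known direct effects. The 2017 paper is the closest to ours: its Section 6 observes that the method of Chan and Kuroki amounts to subtracting a total effect from $W$, although its theorems are stated for direct effects. Kumor, Cinelli and Bareinboim (2020) subtract effects along paths within a more general identification algorithm.

The view of $Y-\alpha_{yx}X$ as the vertex $Y$ of a reduced diagram appears in Henckel, Buttenschön and Maathuis (2024); see also Thams et al. (2022). Yao and Evans (2022, Theorem 3.9) describe how the variables change when one edge is removed and the disturbances stay fixed, and check this against covariance formulas derived from the trek rule.

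## 4 New Proof of the Identification Formula

The plan is to make both subtractions, from $W$ and from $Y$, by a single removal of edges. The two differences are then ordinary vertices of one path diagram.

### 4.1 Descendants of Cause or Effect Variable

**Example 1** Take the edges $X\to Y\to V\to W$, $X\to V$, $X\leftrightarrow Y$ and $X\leftrightarrow W$, as in Figure 6 of Chan and Kuroki. Then
$$W-\tau_{wx\cdot y}X-\tau_{wy}Y=\alpha_{wv}\epsilon_v+\epsilon_w,\qquad Y-\alpha_{yx}X=\epsilon_y .$$
The right-hand sides are uncorrelated, and solving this relation for $\alpha_{yx}$ gives (2). They are also the values that $W$ and $Y$ take when $X\to V$, $Y\to V$ and $X\to Y$ are removed.

To argue in general, we first describe the three cases uniformly.

**Definition 1** *Let $\boldsymbol S$ be $\{X\}$, $\{Y\}$ or $\{X,Y\}$ in case 1, 2 or 3, respectively. An* exit path *is a directed path from $\boldsymbol S$ to $W$ that meets $\boldsymbol S$ only at its first vertex. Let $G'$ be $G$ without the first edges of the exit paths, and let $H$ be $G'$ without $X\to Y$.*

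By acyclicity, every directed path to $W$ from $X$ in case 1, or from $Y$ in cases 2 and 3, is an exit path. In case 3, the exit paths from $X$ are those that avoid $Y$, that is, those that survive the first removal. So $G'$ is the reduced diagram of the table, and $t_x$ and $t_y$ are the total weights of the exit paths from $X$ and from $Y$. Note also that $Y\in\boldsymbol S$ whenever $Y$ is an ancestor of $W$.

Assume (R), and that $W$ is an instrumental variable in $G'$. We read three identities off (1).

- **$\boldsymbol Z^H=\boldsymbol Z$.** A directed path ending in $\boldsymbol Z$ contains neither $Y$ nor, by (R), the head of any other removed edge. It therefore lies in $H$.

- **$W^H=W-t_xX-t_yY$.** A directed path to $W$ that avoids $\boldsymbol S$ contains no edge leaving $\boldsymbol S$ and does not visit $Y$, so it lies in $H$. Any other directed path to $W$ splits uniquely, at its last vertex in $\boldsymbol S$, into an arbitrary directed path to that vertex followed by an exit path. Such paths do not lie in $G'$, and by (1) they contribute $t_xX+t_yY$.

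- **$Y^H=Y-\alpha_{yx}X$.** The directed paths ending with $X\to Y$ contribute $\alpha_{yx}X$. Suppose that another directed path to $Y$ contains a removed edge, and let $B$ be the head of the last one. Then $H$ contains a directed path from $B$ to $Y$. It also contains one from $B$ to $W$, namely the remainder of an exit path, which avoids $\boldsymbol S$. Both paths avoid $\boldsymbol Z$ by (R). From their last common vertex onward they form an open path between $W$ and $Y$ in $H$, contrary to (I2).

By (I2), $W$ and $Y$ are d-separated given $\boldsymbol Z$ in $H$. Lemma 1, applied to $H$, now gives
$$\mathrm{cov}\big(W-t_xX-t_yY,\;Y-\alpha_{yx}X\;\big|\;\boldsymbol Z\big)=0. \tag{3}$$
By bilinearity, this is (2) with its denominator cleared.

It remains to examine the denominator. The first two identities hold with $G'$ in place of $H$, by the same arguments. Also $X^{G'}=X$, since no directed path to $X$ contains an edge leaving $X$ or $Y$. Hence the denominator is $\mathrm{cov}(W^{G'},X^{G'}\mid\boldsymbol Z^{G'})$, to which (I1) and Lemma 1 apply. This proves all three theorems.

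**Theorem 1** *In any of cases 1–3, let $\boldsymbol Z$ be disjoint from $\{W,X,Y\}\cup Desc(Y)$ and satisfy (R), and let $W$ be an instrumental variable for $X\to Y$ given $\boldsymbol Z$ in $G'$. Then (3) holds for all parameters, and (2) holds whenever its denominator is nonzero. The denominator is nonzero if the model on $G'$ is faithful, and hence for almost all parameters.*

In particular, $\alpha_{yx}$ is identified almost everywhere if $t_x$ and $t_y$ are.

The proviso on the denominator is implicit in the original proof, which divides by the same covariance of $G'$. Faithfulness to $G$ alone cannot replace it. To see this, take a faithful distribution for the diagram with edges $U\to X\to Y$, $X\to W$ and $U\leftrightarrow W\leftrightarrow X$, and let $\boldsymbol Z=\emptyset$. Since $\epsilon_w$ may be correlated with both $\epsilon_u$ and $\epsilon_x$, the same distribution arises with any value of $\alpha_{wx}$. The value $\sigma_{wx}/\sigma_{xx}$ makes the denominator zero.

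### 4.2 Restriction on Conditioning Variables

The list (L) allows $\boldsymbol Z$ to contain a descendant of a removed edge's head that is neither an ancestor nor a descendant of $W$. This can invalidate the formula.

**Example 2** Let
$$X=\epsilon_x,\quad Y=\alpha_{yx}X+\epsilon_y,\quad V=X+\epsilon_v,\quad W=V+\epsilon_w,\quad Z=V+\epsilon_z .$$
All disturbances have variance 1. The only bi-directed edges are $X\leftrightarrow Y$ and $X\leftrightarrow W$, each with covariance $1/3$.

This is case 1, with $X\to V$ removed and $t_x=1$, and the set $\{Z\}$ satisfies (L). The edge $W\leftrightarrow X$ gives (I1). The only path between $W$ and $Y$ in $H$ is $W\leftrightarrow X\leftrightarrow Y$, and its collider has no descendants in $H$, so (I2) holds. However, $W-X=\epsilon_v+\epsilon_w$ and $Z=\epsilon_x+\epsilon_v+\epsilon_z$, so
$$\mathrm{cov}(W-X,\epsilon_y\mid Z)=0-\frac{(4/3)(1/3)}{3}=-\frac4{27},\qquad \mathrm{cov}(W-X,X\mid Z)=\frac13-\frac{4/3}{3}=-\frac19 .$$
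The right-hand side of (2) is therefore $\alpha_{yx}+4/3$. By continuity, the failure persists at nearby faithful parameters. Adding the edge $Y\to W$ gives a counterexample in case 3, because $G'$ and $W-t_xX-t_yY$ are unchanged.

We can settle every case that (L) allows and (R) excludes. Recall that a set $\boldsymbol Z$ with no descendant of $Y$ satisfies the *single-door criterion* if it d-separates $X$ from $Y$ in $G$ without $X\to Y$ (Pearl 2009). We use the equivalent description of d-connection by *open walks*, proved in the Appendix. Such a walk may repeat vertices, has all its colliders in $\boldsymbol Z$, and has all its non-colliders outside $\boldsymbol Z$.

Suppose that (I1), (I2) and (L) hold but (R) fails, so that we are in case 1 or 3. Let $K$ be $G$ without $X\to Y$ and without the edges leaving $Y$. From (1),
$$X^K=X,\qquad \boldsymbol Z^K=\boldsymbol Z,\qquad Y^K=Y-\alpha_{yx}X,\qquad W^K=W-t_yY .$$
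The left-hand side of (3) is thus the following rational function of the parameters:
$$f=\mathrm{cov}(W^K,Y^K\mid\boldsymbol Z)-t_x\,\mathrm{cov}(X,Y^K\mid\boldsymbol Z).$$
An open path between $X$ and $Y$ cannot use an edge leaving $Y$, because $Desc(Y)$ avoids $\{X\}\cup\boldsymbol Z$. So the single-door criterion holds exactly when $X$ and $Y$ are d-separated in $K$.

*Suppose that the criterion holds.* An open walk from $W$ to $Y$ in $K$ cannot visit $X$, since its remainder would connect $X$ to $Y$. It would therefore lie in $H$, which (I2) forbids. Both terms of $f$ vanish by Lemma 1. The denominator of (2) is not identically zero, because setting the coefficients of the removed edges to zero turns it into the covariance $\sigma_{wx\cdot z}$ of $G'$.

*Suppose that the criterion fails.* Since (R) fails, there is a removed edge $X\to B$ such that $B$ has a descendant in $\boldsymbol Z$. By (L), $B\notin\boldsymbol Z$. Let $r_1$ and $r_2$ be the residuals of $W-t_xX-t_yY$ and $Y^K$ after regression on $\boldsymbol Z$. Write each as a combination of disturbances, and let $c_i$ be the coefficient of $\epsilon_b$ in $r_i$. Then $f=\mathrm{cov}(r_1,r_2)$ and
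$$\frac{\partial f}{\partial\,\mathrm{var}(\epsilon_b)}=c_1c_2 .$$
The derivatives of the regression coefficients contribute nothing, because both residuals are uncorrelated with $\boldsymbol Z$. Neither of the rational functions $c_1,c_2$ is identically zero:

- Set the coefficients of all edges into $\boldsymbol Z$ to 0, and all other coefficients to 1. Then $\boldsymbol Z$ does not involve $\epsilon_b$, so $c_1$ is the coefficient of $\epsilon_b$ in $W-t_xX-t_yY=W^H$. (This identity did not use (R).) That coefficient is positive, since an exit path beginning with $X\to B$ avoids $\boldsymbol Z$ by (L).

- Add to $K$ a new vertex $I$ whose only edge is $I\to B$. For the old variables, this merely adds the independent term $\alpha_{bi}I$ to $\epsilon_b$. Let $Z_0$ be the first member of $\boldsymbol Z$ on a directed path from $B$. This path avoids $Y$, so it lies in $K$. The walk $I\to B\to\cdots\to Z_0\leftarrow\cdots\leftarrow B\leftarrow X$, followed by an open walk from $X$ to $Y$, is open. By Lemma 1, $\mathrm{cov}(I,Y^K\mid\boldsymbol Z)=c_2\,\alpha_{bi}\,\mathrm{var}(I)$ is nonzero for some parameters.

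Thus $f$ is a nonzero rational function, and we obtain the following result.

**Proposition 1** *Assume the hypotheses of Theorem 1, except that $\boldsymbol Z$ satisfies (L) and violates (R). If $\boldsymbol Z$ satisfies the single-door criterion, then (3) holds for all parameters and (2) holds for almost all. Otherwise both fail for almost all parameters.*

Theorem 1 and Proposition 1 together prove the printed theorems in every graphical situation in which they are valid. In the valid situations outside (R), ordinary regression already identifies $\alpha_{yx}$.

## 5 Discussion and Conclusion

The original proof compares the unblocked paths of two diagrams for six pairs of variables. It converts the comparisons into covariance identities by Wright's rule, invokes the theorem of Brito and Pearl, and expands and regroups the conditional covariances. This is done once for $X$ and once for $Y$, and the two results are then composed. The route through auxiliary variables uses an augmented diagram with cancelling paths, a separation theorem for that diagram, a theorem on instruments, and an extension from direct to total effects.

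Section 4.1 replaces these steps by three identities between random variables, followed by d-separation in a subgraph of $G$. It treats the three cases and conditioning sets of any size together. Subtracting effects and holding the disturbances fixed are known ideas. The simplification comes from applying them to the instrument and the outcome in the same diagram.

## Appendix: Proof of Lemma 1

We claim no novelty here. The splitting argument is in the spirit of Lauritzen et al. (1990), and concentrating the parameters on one connection is a standard device (see, e.g., Wu and Drton 2023).

*Paths and walks.* An open path becomes an open walk if, at each collider outside $\boldsymbol Z$, we insert a trip along a directed path to its first vertex in $\boldsymbol Z$ and back.

Conversely, given an open walk from $P$ to $Q$, take a shortest walk between them with non-colliders outside $\boldsymbol Z$ and colliders in $\boldsymbol Z\cup Anc(\boldsymbol Z)$. Its endpoints do not recur. If an interior vertex $V$ occurs twice, delete the part between the two occurrences. If $V$ becomes a non-collider, it was one at one of the occurrences. If it becomes a collider, then either its first occurrence was a collider, or the deleted part began with $V\to$ and, by acyclicity, led along directed edges to a collider. In each case the shorter walk qualifies, a contradiction. So the shortest walk is an open path.

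*Reduction.* For $T\in\{P,Q\}\cup\boldsymbol Z$, let $R_T$ be the sum (1) for $T$, restricted to paths with no vertex in $\boldsymbol Z$ before the last. Splitting the other paths at their last such vertex shows that $T-R_T$ is a linear combination of $\boldsymbol Z\cap Anc(T)$. By acyclicity, $\boldsymbol Z$ and $(R_Z)_{Z\in\boldsymbol Z}$ have the same span. Hence
$$\sigma_{pq\cdot z}=\mathrm{cov}\big(R_P,R_Q\mid (R_Z)_{Z\in\boldsymbol Z}\big).$$

Call distinct $T,T'$ *linked* if a path of $R_T$ and a path of $R_{T'}$ start at the same vertex or at the two ends of a bi-directed edge. If they are not linked, $R_T$ and $R_{T'}$ are uncorrelated. A link is a collider-free walk whose interior avoids $\boldsymbol Z$ and which points into any end that lies in $\boldsymbol Z$. Cutting open walks at their colliders, and conversely concatenating links, shows that $P$ and $Q$ are d-connected exactly when a chain of links joins them.

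*No chain.* Divide the $R_T$ into those with $T$ reachable from $P$ by links, including $R_P$, and the rest, including $R_Q$. These two Gaussian families are independent. They remain so after conditioning on a part of each, so $\sigma_{pq\cdot z}=0$.

*A chain.* Take a shortest chain $P=T_0,\dots,T_k=Q$. Give parameter 0 to every edge with an arrowhead at a member of $\boldsymbol Z$ outside the chain. Set the other coefficients and all disturbance variances to 1, and give the other bi-directed edges a small positive covariance.

Each $R_Z$ outside the chain now equals $\epsilon_z$ and is independent of all the other $R_T$, so it can be ignored. The covariance matrix of $R_{T_0},\dots,R_{T_k}$ is tridiagonal, with positive entries next to the diagonal. Up to sign, $\sigma_{pq\cdot z}$ is its minor on rows $0,\dots,k-1$ and columns $1,\dots,k$, divided by its principal minor on $1,\dots,k-1$. The first of these submatrices is triangular with positive diagonal. So the rational function $\sigma_{pq\cdot z}$ is nonzero at one point, and therefore almost everywhere. ∎
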